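\documentclass[12pt]{llncs}

\usepackage{times}
\usepackage{mathtools}
\usepackage{amssymb}

\newcommand{\APA}{\textsf{APA}}
\newcommand{\Ainit}{\ensuremath{A_{\mathbf{0}}}}
\newcommand{\Rp}{\ensuremath{R_{\mathbf{p}}}}
\newcommand{\qinit}{\ensuremath{q_{\mathbf{0}}}}
\newcommand{\qend}{\ensuremath{q_{\mathbf{f}}}}
\newcommand{\I}{\mathcal{I}}

\begin{document}
\title{A Short Proof of Turing-Completeness for\\ Abstract Persuasion Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Abstract Persuasion Argumentation (\APA) adds to Dung argumentation acts of
persuasion that make arguments appear and disappear. Arisaka showed that, with
infinitely many arguments, it simulates every two-counter Minsky machine. We give
a short proof with one encoding rule for all instructions. For deterministic
machines the proof also gives the converse, which fails for the original encoding:
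the halting argument can appear only if the machine halts.
\end{abstract}

\section{Introduction}
In Abstract Persuasion Argumentation (\APA) \cite{ArisakaSatoh18}, a Dung
argumentation \cite{Dung95} changes over time, as visible arguments induce new
ones or convert one argument into another. A transition executes any non-empty set
of the persuasions that are currently possible. Arisaka
\cite[Theorem~1]{Arisaka19} proved this dynamics Turing-complete in the following
sense. For every two-counter Minsky machine, possibly non-deterministic, there is
an infinite \APA{} that can follow each computation of the machine and has no
transition from a halting configuration. It uses conversions only, and it holds the
control state and the two counters in three separate arguments.\footnote{We keep
all these features. Without the last one, we could name each configuration by a
single argument and just copy the machine's step relation into the persuasion
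relation.} The encoding has six families of conversions, and the proof is an
induction with six cases and nine diagrams. We know of no other proof.

In this note, we shorten the proof by two observations. First, every machine step
has the same form: it replaces the control state and one counter value. Second,
this replacement can be made by conversions that wait for one another. They read
the counter, write it, and proceed once the new value is seen. One rule then covers
all instructions, and the simulation is a single line. The original encoding instead
relies on two conversions being executed together, which \APA{} has no built-in
means to enforce (cf.\ \cite{ArisakaIto20}). It can therefore reach the halting
argument when the machine runs forever. For deterministic machines, ours cannot.
The first observation alone also gives a short proof of the theorem for the original
encoding, which we include.

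The idea of storing each counter value as an argument is from \cite{Arisaka19}.
The read--write--proceed pattern is known for immediate observation Petri nets and
population protocols, whose transitions resemble conversions
\cite{Esparza19,PrehnRotter19}. Closest to ours is the simulation of bounded-tape
Turing machines by Esparza, Raskin and Weil-Kennedy \cite[Sect.~5]{Esparza19}: our
three conversions are analogues of three of their four transition types. We use no
result of these papers.

\section{Technical Backgrounds}
\textbf{Two-counter Minsky machines.} A machine consists of a finite set $Q$ of
control states, initial and halting states $\qinit, \qend \in Q$, initial counter
values $n_1, n_2 \in \mathbb{N} = \{0,1,\ldots\}$, and a set of instructions
\[
\I \subseteq (Q \setminus \{\qend\}) \times \{1,2\} \times Q \times (Q \cup \{\epsilon\}),
\qquad \epsilon \notin Q.
\]
Each $q \neq \qend$ is the first entry of at least one instruction. If it is always
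exactly one, the machine is \emph{deterministic}.

A \emph{cell} is a pair $(i,n) \in \{1,2\} \times \mathbb{N}$, read as ``counter $i$
holds $n$''. A \emph{configuration} is a set consisting of a control state and one
cell of each counter. It is \emph{halting} if it contains $\qend$. The meaning of an
instruction is given by its \emph{moves}, where $n$ ranges over $\mathbb{N}$:
\begin{itemize}
\item an increment $(q,i,r,\epsilon)$ has the moves $(q,(i,n),(i,n+1),r)$;
\item a test-and-decrement $(q,i,r,s)$, $s \in Q$, has the moves
      $(q,(i,0),(i,0),r)$ and $(q,(i,n+1),(i,n),s)$.
\end{itemize}
The steps of the machine are
\[
\{q,c,d\} \Rightarrow \{q',c',d\},
\]
where $(q,c,c',q')$ is a move and $d$ is a cell of the other counter. This is the
step relation of \cite{Arisaka19}, with configurations written as sets. A
\emph{computation} is a maximal sequence of steps from
$\{\qinit,(1,n_1),(2,n_2)\}$, and the machine \emph{halts} if some computation
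reaches a halting configuration. By Minsky's theorem \cite[Ch.~14]{Minsky67}, every
Turing machine is simulated by a deterministic two-counter machine, under a
computable coding of inputs and outputs. As in \cite{Arisaka19}, this is why a
simulation of these machines is called Turing-completeness; our proofs do not use it.

\medskip
\noindent\textbf{\APA: Abstract Persuasion Argumentation.} An \APA{}
$(A,R,\Rp,\Ainit,\hookrightarrow)$ has a possibly infinite set $A$ of arguments,
attacks $R \subseteq A \times A$, persuasions
$\Rp \subseteq A \times (A \cup \{\epsilon\}) \times A$, and an initial set
$\Ainit \subseteq A$. A \emph{state} is the restriction of $(A,R)$ to a set
$S \subseteq A$ of \emph{visible} arguments; we write it simply as $S$. A persuasion
$(a,b,b')$ with $b \neq \epsilon$ is a \emph{conversion}, in which $a$ converts $b$
into $b'$.

\medskip
\noindent\textbf{Interpretation of $\hookrightarrow$.} A persuasion $(a,b,b')$ is
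\emph{possible} in $S$, for a reference set $X \subseteq A$, if $a \in S$,
$b \in S \cup \{\epsilon\}$, and no member of $X \cap S$ attacks $a$. Executing a
non-empty set $\Gamma$ of possible persuasions gives the transition\footnote{This is
the interpretation (2a)--(2c) of \cite{Arisaka19}. The accompanying formula for
\textsf{neg} there has a misprint, which is corrected in
\cite[Sect.~2.2]{ArisakaIto20}.}
\[
S \hookrightarrow^{X}
\bigl(S \setminus \{b \mid (a,b,b') \in \Gamma\}\bigr) \cup \{b' \mid (a,b,b') \in \Gamma\}.
\]
A \emph{run} is a maximal sequence of transitions from $\Ainit$. Below, $R$ is empty
and all persuasions are conversions. So we drop $X$, and $(a,b,b') \in \Rp$ is
possible exactly when $a$ and $b$ are visible.

\section{Encoding of Minsky Machines into \APA}
Fix a two-counter Minsky machine. Let $A$ be the disjoint union of its control
states, cells and moves, let $R = \emptyset$, and let
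$\Ainit = \{\qinit,(1,n_1),(2,n_2)\}$. Let $\Rp$ consist of the following
conversions, for each move $m = (q,c,c',q')$:
\[
\underbrace{(c,\,q,\,m)}_{\text{read}} \qquad
\underbrace{(m,\,c,\,c')}_{\text{write}} \qquad
\underbrace{(c',\,m,\,q')}_{\text{proceed}},
\]
where the write is left out if $c = c'$. As in \cite{Arisaka19}, $\Rp$ is thus read
off the instructions as finitely many patterns in $0$, $n$ and $n+1$.

\begin{theorem}[Turing-completeness]\label{thm:main}
This \APA{} simulates the machine:
\begin{enumerate}
\item If $S \Rightarrow T$, then two or three transitions lead from $S$ to $T$, so
      the \APA{} can follow every sequence of steps. No transition leaves a halting
      configuration.
\item If the machine is deterministic, then the \APA{} has exactly one run, and the
      configurations in it are, in order, those of the machine's computation. In
      particular, $\qend$ is visible at some point if and only if the machine halts.
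\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $\{q,c,d\} \Rightarrow \{q',c',d\}$ by the move $m = (q,c,c',q')$. Executing
the conversions of $m$ one after another gives
\begin{equation}\label{eq:chain}
\{q,c,d\} \hookrightarrow \{m,c,d\} \hookrightarrow \{m,c',d\} \hookrightarrow \{q',c',d\},
\tag{$*$}
\end{equation}
where the middle arrow is an equality if $c = c'$. A write or a proceed needs its
move to be visible. So the only conversions possible in a configuration are the
reads of the moves that apply to it, and no move applies to a halting one.

(2) In a deterministic machine exactly one move $m$ applies to each non-halting
configuration, so the first arrow of \eqref{eq:chain} is forced. The inner states
of \eqref{eq:chain} contain no control state and no move except $m$, which leaves
only the write and the proceed of $m$. These are never both possible: that would
need two distinct cells $c, c'$ of one counter to be visible. Hence every arrow of
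\eqref{eq:chain} is the only transition from its source. The only run is therefore
the concatenation of the chains \eqref{eq:chain} along the computation. Their inner
states are not configurations and do not contain $\qend$. \qed
\end{proof}

\begin{remark}
Finitely many auxiliary arguments suffice, as in \cite{Arisaka19}. Identify
$(q,(i,n),(i,n'),q')$ with $(q,(i,n+2),(i,n'+2),q')$ whenever both are moves. At most
three classes per instruction remain. The proof still applies: the writes and the
proceeds of a merged class need cells of the same counter with opposite parities,
so the one visible cell of that counter still selects a single conversion.
\end{remark}

\noindent\textbf{The original encoding.} Theorem~1 of \cite{Arisaka19} is worded for
one particular \APA{}, and moves remove the case analysis for it as well. Up to
renaming, its arguments are the control states, the cells, and two arguments $x$ and
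$\bar{x}$ for each $x \in \I$. It has no attacks, represents a configuration $S$ by
$\I \cup S$, and starts in $\I \cup \Ainit$. For each instruction $x$ and each move
$(q,c,c',q')$ of $x$, it has the conversions
\[
(x,\,q,\,\bar{x}), \qquad (\bar{x},\,c,\,c') \ \text{ if } c \neq c', \qquad (c,\,\bar{x},\,q').
\]
These are, respectively, family 1, families 2--3 and families 4--6 of
\cite[Sect.~3]{Arisaka19}.

\begin{proposition}[Arisaka]\label{prop:orig}
In the original encoding, if $S \Rightarrow T$, then two transitions lead from
$\I \cup S$ to $\I \cup T$. If $S$ is halting, no transition leaves $\I \cup S$.
\end{proposition}

\begin{proof}
Let the step use the move $(q,c,c',q')$ of $x$. Execute its first conversion, and
then the remaining one or two together:
\[
\I \cup \{q,c,d\} \hookrightarrow \I \cup \{\bar{x},c,d\} \hookrightarrow \I \cup \{q',c',d\}.
\]
Every conversion needs some $\bar{x}$ or some control state other than $\qend$ to be
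visible, so none is possible in $\I \cup S$ when $S$ is halting. \qed
\end{proof}

No converse is proved in \cite{Arisaka19}, and part 2 of Theorem~\ref{thm:main} is
in fact false for that encoding. Take $n_1 = n_2 = 0$ and the two instructions
$x = (\qinit,1,r,\epsilon)$ and $y = (r,1,\qend,\qinit)$. This deterministic machine
raises and lowers counter 1 forever. Yet, with $c = (1,0)$, executing
\[
(x,\qinit,\bar{x}), \quad (c,\bar{x},r), \quad (y,r,\bar{y}), \quad (c,\bar{y},\qend)
\]
one at a time skips the increment and makes $\qend$ visible. The cause is that the
old cell $c$ passes control on. In our encoding the new cell $c'$ does so.

\medskip
\noindent\textbf{Conclusion.} One rule of at most three conversions per move lets an
infinite, attack-free \APA{} simulate any two-counter Minsky machine. When the
machine is deterministic, this simulation is the only run.

\end{document}
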